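# THE EXTREMAL INDEX OF METROPOLIS CHAINS IN HIGH DIMENSION: A BOUND OF OPTIMAL ORDER FOR ALL TARGETS AND PROPOSALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extremal index at level $p$ of a stationary sequence is the ratio of $1/p$ to the mean time the sequence needs to exceed its upper $p$-quantile. We consider the random walk Metropolis algorithm in $\mathbb R^d$, with any target density and any symmetric proposal. For each $p\le1/2$, we prove that this index is at most of order $\log(1/p)/d$ for most linear functionals of the chain, where "most" refers to a Gaussian law determined by the proposal. The Gaussian target shows that $\min\{1,\log(1/p)/d\}$ is the optimal order. The bound follows from a theorem on Markov chains, reversible or not, whose step directions are balanced and spread out. For such chains we also bound the classical extremal index of the modulus of a typical functional, when it exists, in terms of the order of an infinite moment of the target.

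**Keywords.** Extremal Index; High Dimension; Hitting Times; Markov Chains; MCMC.

## 1 Introduction

An independent sample needs on average $1/p$ draws to reach a tail region of probability $p$. A stationary sequence with extremal index $\theta>0$ needs about $1/(\theta p)$ steps as $p\to0$. Roberts, Rosenthal, Segers and Sousa (2006) used this to explain why MCMC output tends to understate the spread of its target. For the random walk Metropolis algorithm (RWM) on the real line, they found $\theta=0$ for long-tailed targets. For a class of geometrically ergodic chains they found $0<\theta\le1/2$, with $\theta=1/2$ for the lightest tails.

These results suggest that a well-behaved Metropolis chain loses only a constant factor in the tails. However, the algorithm is run in $d$ dimensions and for a finite time, so what matters is the index at a given level $p$. Call it $\theta_p(v)$ for the functional $\langle v,X_n\rangle$. How large can it be, if we may choose the most favourable target and the best proposal for it?

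We answer this up to universal constants. For all $d\ge1$ and $0<p\le1/2$,

$$
\sup_{\text{target, proposal}}\ \inf_{v\ne0}\ \theta_p(v)\ \asymp\ \min\Big\{1,\frac{\log(1/p)}{d}\Big\}. \tag{1.1}
$$

The upper bound assumes only that the target has a density. It holds for most directions $v$ under a Gaussian law that depends on the proposal alone. For a spherically symmetric proposal, it holds for most points of the unit sphere.

Thus RWM needs at least of order $d/\{p\log(1/p)\}$ steps to reach a typical half-space of probability $p$. An index of constant order in every direction is possible only when $p$ is exponentially small in $d$. Geometric ergodicity does not help at the levels that a run of subexponential length can see.

The cause is geometric. Suppose that, given the current position, the next step has mean squared cosine at most $\kappa$ with every fixed vector. Under a balance condition, which every reversible chain satisfies, we show that $\theta_p(v)$ is at most of order $\kappa\log(1/p)$ for most $v$. This covers hit-and-run, random scan Gibbs and multiple-try samplers as well. If moreover the target has an infinite moment of order $\alpha$, the restriction survives in the limit $p\to0$: the classical extremal index of $|\langle v,X_n\rangle|$, if it exists, is at most of order $(1+\alpha)\kappa$ for most $v$.

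Earlier work on the dimension dependence of RWM concerns convergence rates for particular classes of targets. Roberts, Gelman and Gilks (1997) found the time scale $d$ for smooth product densities. Kamatani (2014) allowed general proposals for Gaussian targets and their scale mixtures. Andrieu, Lee, Power and Wang (2024) treated smooth, strongly log-concave targets with Gaussian proposals, and we deduce the lower bound in (1.1) from their conductance estimates. Further limitations of Metropolis-type algorithms are given by Brown and Jones (2022), Pozza and Zanella (2024), and Fill and Janson (2026). On the side of extremes, Doukhan, Jakubowski and Lang (2015) studied one-dimensional Metropolis chains with index zero.

An upper bound on a spectral gap does not give (1.1). It supplies a slowly varying function, but not a slow event of prescribed shape and probability. Indeed, the Gaussian chain of section 4 has a gap of order $1/d$, while its index is of order one at exponentially small levels.

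The difficulty is that the quantile of $\langle v,X_0\rangle$ is a function of $v$ about which almost nothing is known. We therefore exchange the roles of point and direction. For a point $x$, we rank all directions by how far $\langle v,x\rangle$ lies above its quantile. Moving $x$ along a vector $z$ does not change the order of directions that share the same value of $\langle v,z\rangle$. A Gaussian entropy inequality shows that conditioning on this value has little effect on the rank. The rank is therefore almost conserved by the chain, whatever the target.

Section 2 fixes the definitions, and section 3 proves the general theorem. Section 4 establishes (1.1), and section 5 treats heavy tails. Section 6 shows what remains true without the balance condition.

## 2 Preliminaries

Throughout, $c$ and $C$ denote positive universal constants, and $C_\delta$ depends on $\delta$ only. Their values may change from line to line. We write $\gamma$ for the standard Gaussian measure and $G$ for a vector with law $\gamma$, independent of everything else. The symbol $\preceq$ is the usual order on symmetric matrices.

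**The extremal index at a finite level.** Let $\{X_n\}$ be a stationary sequence in $\mathbb R^d$ whose marginal law $\pi$ has a density. For $v\ne0$ and $0<p<1$, let $u_p(v)$ be the least $u$ with $\Pr[\langle v,X_0\rangle>u]=p$. Put

$$
M_n(v)=\max_{1\le i\le n}\langle v,X_i\rangle,\qquad T_p(v)=\min\{n\ge1:\langle v,X_n\rangle>u_p(v)\},
$$

and define

$$
\theta_p(v)=\frac1{p\,\mathrm E[T_p(v)]}. \tag{2.1}
$$

Independent sequences have $\theta_p(v)=1$. Since $\Pr[T_p(v)\le n]\le np$, we always have $\theta_p(v)\le2$. For the use of level-dependent extremal indices in statistics, see Eastoe and Tawn (2012).

A real stationary sequence with marginal distribution function $F$ and maxima $M_n$ has *extremal index* $\theta$ in the classical sense (Leadbetter, 1983) if, for each $t>0$, there are levels $u_n$ with $n\{1-F(u_n)\}\to t$ and $\Pr[M_n\le u_n]\to\mathrm e^{-\theta t}$. If $\{\langle v,X_n\rangle\}$ has index $\theta$ and the variables $pT_p(v)$ are uniformly integrable, then $\theta_p(v)\to\theta$ as $p\to0$.

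**Step directions.** Suppose that $X_n$ is a fixed measurable function of $Y_n$, where $\{Y_n\}$ is a stationary Markov chain with kernel $P$ on a standard Borel space. A *step direction* is a random vector $Z$, possibly on an enlarged probability space, such that $|Z|\in\{0,1\}$ and $X_1-X_0\in\mathbb RZ$. For $\kappa>0$, we say that *condition* $S(\kappa)$ holds if there is a step direction such that

$$
(Y_0,Z)\ \text{and}\ (Y_1,Z)\ \text{have the same law}, \tag{2.2}
$$

$$
\mathrm E[ZZ^\top\mid X_0]\preceq\kappa I\quad\text{almost surely}. \tag{2.3}
$$

We call (2.2) *balance* and (2.3) *spread*. Neither restricts the length of a step.

Every reversible chain is balanced. Take $Z=\pm(X_1-X_0)/|X_1-X_0|$ with an independent fair sign, and $Z=0$ if $X_1=X_0$. Balance also holds, without reversibility, if $Z$ is drawn independently of $Y_0$ and is followed by a move along $Z$ that preserves the stationary law for each value of $Z$.

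**A Gaussian entropy inequality.** For bounded $f\ge0$, let $\operatorname{Ent}f=\gamma(f\log f)-\gamma(f)\log\gamma(f)$. For an orthogonal projection $\Pi$, let $f_\Pi(g)=\mathrm E f(\Pi g+(I-\Pi)G)$. The next lemma is a known form of the Brascamp–Lieb inequality; see Carlen and Cordero-Erausquin (2009). We recall the semigroup proof.

LEMMA 2.1. *Let $\Pi$ be a random orthogonal projection with $\mathrm E\Pi\preceq\kappa I$. If $0\le f\le1$ and $\gamma(f)=r$, then*

$$
\mathrm E[\operatorname{Ent}f_\Pi]\le\kappa\operatorname{Ent}f\le\kappa\,r\log(1/r).
$$

*Proof.* The second inequality holds because $f\log f\le0$. For the first, we may assume by approximation that $f$ is bounded away from zero. Let $f^t$ be its evolution under the Ornstein–Uhlenbeck semigroup, so that

$$
\operatorname{Ent}f=\int_0^\infty\gamma\big(|\nabla f^t|^2/f^t\big)\,\mathrm dt.
$$

We have $(f_\Pi)^t=(f^t)_\Pi$, and the gradient of this function is $(\Pi\nabla f^t)_\Pi$. The conditional Cauchy–Schwarz inequality gives

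$$
\operatorname{Ent}f_\Pi\le\int_0^\infty\gamma\big(|\Pi\nabla f^t|^2/f^t\big)\,\mathrm dt.
$$

Now average over $\Pi$. □

## 3 Markov chains with spread-out steps

For a measurable threshold function $u:\mathbb R^d\to\mathbb R\cup\{\infty\}$, define

$$
\lambda(x)=\gamma\{g:\langle g,x\rangle>u(g)\},\qquad \bar p=\mathrm E\lambda(X_0),\qquad J=\mathrm E\Big[\lambda(X_0)\log\frac1{\lambda(X_0)}\Big].
$$

By concavity, $J\le\bar p\log(1/\bar p)$. If $u=u_p$, then $\bar p=p$.

THEOREM 3.1. *Assume that $\pi$ has a density and that condition $S(\kappa)$ holds.*

*(i) For every threshold function $u$ and every $n\ge1$,*

$$
\Pr[M_n(G)>u(G)]\le8\bar p+340\,n\kappa J. \tag{3.1}
$$

*In particular, for $0<p<1$,*

$$
\Pr[M_n(G)>u_p(G)]\le p\,\{8+340\,n\kappa\log(1/p)\}. \tag{3.2}
$$

*(ii) For $0<p\le1/2$ and $0<\delta<1$,*

$$
\gamma\big\{g:\theta_p(g)\le C\delta^{-2}\kappa\log(1/p)\big\}\ge1-\delta .
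$$

For each $g$, the proof constructs a function that vanishes on $\{x:\langle g,x\rangle>u(g)\}$, equals one on most of the complement, and varies little along the lines used by the chain.

**The test function.** Put $L_x(g)=\langle g,x\rangle-u(g)$. To break ties, let $\mu$ be the product of $\gamma$ and Lebesgue measure on $\mathbb R^d\times(0,1)$, with points $\omega=(g,w)$. Write $\omega'\prec_x\omega$ if $L_x(g')>L_x(g)$, or if these values are equal and $w'<w$. The *rank* of $\omega$ at $x$ is

$$
R_x(\omega)=\mu\{\omega':\omega'\prec_x\omega\}.
$$

This is a randomized probability integral transform, so it is uniform on $(0,1)$ under $\mu$ (Rüschendorf, 2009). It is jointly measurable in $(\omega,x)$. Moreover, $R_x\le\lambda(x)$ where $L_x>0$, and $R_x\ge\lambda(x)$ elsewhere.

Fix $0<\varepsilon\le1$. Let $\varphi_0(r)=\mathbf 1(r>0)$ and, for $l>0$,

$$
\varphi_l(r)=\min\{1,\varepsilon^{-1}\log_+(r/l)\}=\frac1\varepsilon\int_l^{l\mathrm e^\varepsilon}\mathbf 1(s<r)\,\frac{\mathrm ds}s .
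$$

Define $h(\omega,x)=\varphi_{\lambda(x)}(R_x(\omega))$. Then $0\le h\le1$, and

$$
h(\omega,x)=0\ \text{ if }L_x(g)>0,\qquad \mu\{\omega:L_x(g)\le0,\ h(\omega,x)<1\}\le(\mathrm e^\varepsilon-1)\lambda(x). \tag{3.3}
$$

For a unit vector $z$, we measure the dependence between $R_x$ and $\langle g,z\rangle$ by

$$
K_{x,z}(r)=\operatorname{Ent}\mu\big(R_x\le r\mid\langle g,z\rangle\big).
$$

This vanishes for $r=0$ and for $r\ge1$. We set $K_{x,0}=0$. With $c_\varepsilon=(\mathrm e^\varepsilon-1)/\varepsilon^2$, let

$$
\Delta(x,z)=\Big(\frac2{\varepsilon^2}\int_{\lambda(x)}^{\lambda(x)\mathrm e^\varepsilon}K_{x,z}(r)\,\frac{\mathrm dr}r\Big)^{1/2}+\Big(8c_\varepsilon K_{x,z}(\lambda(x))\Big)^{1/2}.
$$

The following estimate is the main step. The distance between the two points does not appear in it.

LEMMA 3.2. *If $|z|=1$ and $x'-x\in\mathbb Rz$, then*

$$
\|h(\cdot,x)-h(\cdot,x')\|_{L^2(\mu)}\le\Delta(x,z)+\Delta(x',z).
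$$

*Proof.* Write $x'=x+tz$, $\lambda=\lambda(x)$, $\lambda'=\lambda(x')$ and $a=\langle g,z\rangle$. Let $\mu_a$ be the conditional law of $\omega$ given $a$. Since

$$
L_{x'}=L_x+ta, \tag{3.4}
$$

the orders $\prec_x$ and $\prec_{x'}$ agree on every slice where $a$ is constant. The conditional rank $U(\omega)=\mu_a\{\omega':\omega'\prec_x\omega\}$ is therefore the same for $x$ and $x'$. It is uniform under each $\mu_a$. We split

$$
h(\cdot,x)-h(\cdot,x')=\{\varphi_\lambda(R_x)-\varphi_\lambda(U)\}+\{\varphi_\lambda(U)-\varphi_{\lambda'}(U)\}+\{\varphi_{\lambda'}(U)-\varphi_{\lambda'}(R_{x'})\}. \tag{3.5}
$$

*The outer terms.* If $\lambda=0$, the first term vanishes almost surely. Otherwise put $b=\min(1,\lambda\mathrm e^\varepsilon)$. The integral formula for $\varphi_\lambda$ gives

$$
\{\varphi_\lambda(R_x)-\varphi_\lambda(U)\}^2=\frac2{\varepsilon^2}\iint_{\lambda<s<s'<b}\big\{\mathbf 1(R_x\le s,\,U>s')+\mathbf 1(U\le s,\,R_x>s')\big\}\frac{\mathrm ds\,\mathrm ds'}{ss'} .
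$$

Let $\Gamma_a(s)=\mu_a(R_x\le s)$. On a slice, the sublevel sets of $R_x$ and of $U$ are initial segments for the same order, so any two of them are nested. The two indicators thus have $\mu_a$-expectations $(\Gamma_a(s)-s')_+$ and $(s-\Gamma_a(s'))_+$.

Put $k(y,r)=y\log(y/r)-y+r$. Direct integration shows that

$$
\int_r^\infty(y-s)_+\frac{\mathrm ds}s=k(y,r)\mathbf 1(y>r),\qquad \int_0^r(s-y)_+\frac{\mathrm ds}s=k(y,r)\mathbf 1(y<r).
$$

Integrate the first expectation over $s'$ and the second over $s$. This yields

$$
\int\{\varphi_\lambda(R_x)-\varphi_\lambda(U)\}^2\,\mathrm d\mu_a\le\frac2{\varepsilon^2}\int_\lambda^bk(\Gamma_a(r),r)\,\frac{\mathrm dr}r .
$$

The mean of $\Gamma_a(r)$ over $a$ is $r$, so the mean of $k(\Gamma_a(r),r)$ is $K_{x,z}(r)$. Hence the first term of (3.5) has norm at most the first summand of $\Delta(x,z)$. The third term is bounded in the same way.

*The middle term.* For fixed $r>0$, the derivative of $\varphi_l(r)$ in $l$ is $-(\varepsilon l)^{-1}\mathbf 1(l<r<l\mathrm e^\varepsilon)$. At $r=U$, its $L^2(\mu)$-norm is at most $(c_\varepsilon/l)^{1/2}$. By Minkowski's inequality,

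$$
\|\varphi_\lambda(U)-\varphi_{\lambda'}(U)\|_{L^2(\mu)}\le2\sqrt{c_\varepsilon}\,\big|\sqrt\lambda-\sqrt{\lambda'}\big|. \tag{3.6}
$$

Let $\lambda_a=\mu_a(L_x>0)$ and $\lambda_a'=\mu_a(L_{x'}>0)$. The events $\{L_x>0\}$ and $\{R_x\le\lambda\}$ agree up to a null set, and $(\sqrt y-\sqrt r)^2\le k(y,r)$. Therefore

$$
\big\|\sqrt{\lambda_a}-\sqrt\lambda\big\|_{L^2(\mu)}^2\le K_{x,z}(\lambda),
$$

and similarly for $x'$.

On the event $\{ta\ge0\}$, which has probability at least $1/2$, equation (3.4) gives $\lambda_a'\ge\lambda_a$. On that event,

$$
\sqrt\lambda-\sqrt{\lambda'}\le\big|\sqrt\lambda-\sqrt{\lambda_a}\big|+\big|\sqrt{\lambda_a'}-\sqrt{\lambda'}\big| .
$$

On $\{ta\le0\}$ the same bound holds for $\sqrt{\lambda'}-\sqrt\lambda$. Taking norms, we obtain

$$
\big|\sqrt\lambda-\sqrt{\lambda'}\big|\le\{2K_{x,z}(\lambda)\}^{1/2}+\{2K_{x',z}(\lambda')\}^{1/2}.
$$

Together with (3.6), this bounds the middle term by the second summands of $\Delta(x,z)$ and $\Delta(x',z)$. □

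Let $\ell=(Z,\,X_0-\langle X_0,Z\rangle Z)$ denote the line on which the first step takes place. Its value is unchanged if $X_0$ is replaced by $X_1$.

LEMMA 3.3. *Let $D(\omega)=\mathrm E[\operatorname{Var}(h(\omega,X_0)\mid\ell)]$. Under (2.3),*

$$
\int D\,\mathrm d\mu\le62\,\kappa J/\varepsilon .
$$

*Proof.* Condition on $X_0=x$ and apply Lemma 2.1 with $\Pi=ZZ^\top$ and $f(g)=\int_0^1\mathbf 1\{R_x(g,w)\le r\}\,\mathrm dw$. This gives

$$
\mathrm E[K_{x,Z}(r)\mid X_0=x]\le\kappa\,r\log(1/r),\qquad 0\le r\le1. \tag{3.7}
$$

The two summands of $\Delta(X_0,Z)$ therefore have second moments at most $2c_\varepsilon\kappa J$ and $8c_\varepsilon\kappa J$. Hence $\mathrm E[\Delta(X_0,Z)^2]\le18c_\varepsilon\kappa J$.

Let $X'$ be a conditionally independent copy of $X_0$ given $\ell$. Then $X'-X_0\in\mathbb RZ$, and $(X',Z)$ has the law of $(X_0,Z)$. By Lemma 3.2,

$$
\int D\,\mathrm d\mu=\tfrac12\mathrm E\|h(\cdot,X_0)-h(\cdot,X')\|^2_{L^2(\mu)}\le2\mathrm E[\Delta(X_0,Z)^2]\le36c_\varepsilon\kappa J .
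$$

Finally, $36c_\varepsilon\le36(\mathrm e-1)/\varepsilon\le62/\varepsilon$. □

For reversible chains, test functions bound hitting times through a variational principle (Aldous and Fill, 2002, chapter 3). The next lemma shows that balance is enough for our purpose.

LEMMA 3.4. *Assume (2.2). Let $\psi:\mathbb R^d\to[0,1]$ be measurable and vanish on a Borel set $H$. Put $\psi_0=\psi(X_0)$, $D=\mathrm E[\operatorname{Var}(\psi_0\mid\ell)]$ and $\tau=\min\{n\ge0:X_n\in H\}$. Then for $n\ge1$,*

$$
\Pr[\tau<n]\le\mathrm e\,\big\{\mathrm E[(1-\psi_0)^2]+2nD\big\}.
$$

*If $\mathrm E\tau<\infty$, then also $(\mathrm E\psi_0)^2\le2D\,\mathrm E\tau$.*

*Proof.* For $0<\beta<1$, define the bounded function

$$
f(y)=\mathrm E\Big[\sum_{0\le i<\tau}\beta^i\ \Big|\ Y_0=y\Big],
$$

and write $f_i=f(Y_i)$. At states whose position lies in $H$ we have $f=0$. At all other states, $f-\beta Pf=1$. Multiplying by $f$ and using stationarity, we get

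$$
\mathrm Ef_0=(1-\beta)\mathrm E[f_0^2]+\tfrac\beta2\mathrm E[(f_0-f_1)^2]. \tag{3.8}
$$

Multiplying by $\psi$ instead, we get

$$
\mathrm E\psi_0=(1-\beta)\mathrm E[\psi_0f_0]+\beta\,\mathrm E[\psi_0(f_0-f_1)].
$$

The variable $\bar\psi=\mathrm E[\psi_0\mid\ell]$ is a function of $(Y_0,Z)$, and it is the same function of $(Y_1,Z)$. By (2.2), $\mathrm E[\bar\psi(f_0-f_1)]=0$. So $\psi_0$ may be replaced by $\psi_0-\bar\psi$ in the last term. The Cauchy–Schwarz inequality and (3.8) then give

$$
(\mathrm E\psi_0)^2\le\big\{(1-\beta)\mathrm E[\psi_0^2]+2\beta D\big\}\,\mathrm Ef_0 .
$$

Letting $\beta\uparrow1$ proves the second assertion.

For the first, take $\beta=n/(n+1)$ and put $Q=\mathrm E[\psi_0^2]+2nD$, which we may assume positive. Since $(1-\beta)\mathrm Ef_0=1-\mathrm E\beta^\tau$,

$$
1-\mathrm E\beta^\tau\ge(\mathrm E\psi_0)^2/Q\ge2\mathrm E\psi_0-Q .
$$

Thus $\mathrm E\beta^\tau\le\mathrm E[(1-\psi_0)^2]+2nD$. It remains to note that $\beta^\tau\ge\mathrm e^{-1}$ on $\{\tau<n\}$. □

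*Proof of Theorem 3.1.* For each $\omega=(g,w)$, apply Lemma 3.4 with $H=\{x:L_x(g)>0\}$ and $\psi=h(\omega,\cdot)$.

(i) Take $\varepsilon=1$. By stationarity, $\Pr[M_n(g)>u(g)]=\Pr[\tau<n]$. By (3.3), the $\mu$-average of $\mathrm E[(1-\psi_0)^2]$ is at most $\mathrm e\bar p$. Lemma 3.3 now gives the bound $\mathrm e^2\bar p+124\,\mathrm e\,n\kappa J$, which implies (3.1).

(ii) Take $u=u_p$ and $\varepsilon=\delta/8$. Let $b(\omega)=\Pr[X_0\notin H,\ \psi_0<1]$. By (3.3), $\int b\,\mathrm d\mu\le(\mathrm e^\varepsilon-1)p\le\varepsilon$. Markov's inequality and Lemma 3.3 show that, outside a set of $\mu$-measure at most $\delta$,

$$
b(\omega)\le\tfrac14\qquad\text{and}\qquad D(\omega)\le C\delta^{-2}\kappa\,p\log(1/p).
$$

For such $\omega$ we have $\mathrm E\psi_0\ge1-p-b(\omega)\ge1/4$. As $\mathrm E[T_p(g)]=1+\mathrm E\tau$, Lemma 3.4 gives $\theta_p(g)\le32D(\omega)/p$. □

## 4 Metropolis chains

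Let $\pi$ be a probability density on $\mathbb R^d$, and let $q$ be a probability measure on $\mathbb R^d$ that is symmetric about the origin. From the state $x$, the RWM chain draws an increment $W$ from $q$. It moves to $x+W$ with probability $\min\{1,\pi(x+W)/\pi(x)\}$ and otherwise stays at $x$. We start the chain from $\pi$, so that it is stationary and reversible.

THEOREM 4.1. *(i) For every $q$ there is a centred Gaussian vector $V$ in $\mathbb R^d$, almost surely non-zero and independent of the chain, whose law depends on $q$ only and has the following property. For every target density, every $0<p\le1/2$, every $n\ge1$ and every $0<\delta<1$,*

$$
\Pr[M_n(V)>u_p(V)]\le p\Big\{8+340\,\frac{n\log(1/p)}d\Big\},\qquad \Pr\Big[\theta_p(V)\le\frac C{\delta^2}\,\frac{\log(1/p)}d\Big]\ge1-\delta .
$$

*If $q$ is invariant under permutations and sign changes of the coordinates, one may take $V=G$.*

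*(ii) If $\pi=N(0,I)$ and $q=N(0,I/d)$, then for every $v\ne0$ and $0<p\le1/2$,*

$$
\theta_p(v)\ge c\min\Big\{1,\frac{\log(1/p)}d\Big\}.
$$

*Together with $\theta_p\le2$, these statements give (1.1).*

To handle an arbitrary proposal, we use the existence theorem for the scatter functional of Tyler (1987); see Dümbgen, Pauly and Schweizer (2015, section 4.2). It concerns an almost surely non-zero random vector $W$ in $\mathbb R^m$ such that $\Pr[W\in E]<\dim E/m$ for every subspace $E$ with $0<\dim E<m$. It states that there is an invertible matrix $B$ for which $BW/|BW|$ has second moment matrix $I/m$.

LEMMA 4.2. *For every random vector $W$ in $\mathbb R^d$, there are $m\ge1$ and a surjective linear map $B:\mathbb R^d\to\mathbb R^m$ such that*

$$
\mathrm E\Big[\frac{BW(BW)^\top}{|BW|^2}\,\mathbf 1(BW\ne0)\Big]\preceq\frac Id . \tag{4.1}
$$

*Proof.* Minimize $\Pr[W\notin E]/(d-\dim E)$ over subspaces $E\ne\mathbb R^d$. The minimum is attained, because $\Pr[W\in E]$ is upper semicontinuous on each Grassmannian. Comparison with $E=\{0\}$ shows that it is at most $1/d$.

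Take a minimizer $E$ of largest dimension, and a surjection $B_0:\mathbb R^d\to\mathbb R^m$ with kernel $E$. Then $\rho=\Pr[B_0W\ne0]\le m/d$. If $\rho=0$, take $B=B_0$.

Otherwise, let $E'\subset\mathbb R^m$ have dimension $k$ with $0<k<m$. The choice of $E$ gives $\Pr[B_0W\notin E']/(m-k)>\rho/m$, that is,

$$
\Pr[B_0W\in E'\mid B_0W\ne0]<k/m .
$$

Tyler's theorem provides an invertible $B_1$ for this conditional law. With $B=B_1B_0$, the left side of (4.1) equals $(\rho/m)I$. □

*Proof of Theorem 4.1.* (i) Apply Lemma 4.2 to the proposed increment. The sequence $\{BX_n\}$ is a function of a reversible chain, and its marginal law has a density. Its first increment is either $0$ or $BW$, with $W$ independent of $X_0$. It therefore satisfies $S(1/d)$. Apply Theorem 3.1 in $\mathbb R^m$ and put $V=B^\top G$.

If $q$ has the stated invariance, take $B=I$. The matrix in (4.1) is then a multiple of the identity with trace at most one, so (4.1) holds.

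(ii) Put $\mathcal E(f)=\frac12\mathrm E[\{f(X_1)-f(X_0)\}^2]$ and

$$
\Phi(s)=\inf\big\{\Pr[X_1\notin A\mid X_0\in A]:0<\pi(A)\le s\big\},\qquad 0<s\le1/2 .
$$

We use two results of Andrieu *et al.* (2024, section 1.1 and Corollary 16).

- If a Metropolis chain accepts with probability at least $a_0$ from every state, then $\|P(x,\cdot)-P(y,\cdot)\|_{\mathrm{TV}}$ is at most $1-a_0$ plus the total variation distance between the two proposal laws.
- If $\|P(x,\cdot)-P(y,\cdot)\|_{\mathrm{TV}}\le1-\eta$ whenever $|x-y|\le r$, then $\Phi(s)\ge\frac\eta4\min\{1,r\,\mathcal I(s/2)/s\}$. For our target, $\mathcal I$ is the Gaussian isoperimetric profile.

By the symmetry of $W$, the acceptance probability is at least $\frac12\mathrm E\,\mathrm e^{-|W|^2/2}\ge\frac12\mathrm e^{-1/2}>0.3$. The distance between the proposal laws is at most $\sqrt d\,|x-y|/2$. We may thus take $\eta=1/5$ and $r=1/(5\sqrt d)$. Since $\mathcal I(s)\ge cs\sqrt{\log(1/s)}$ for $s\le1/2$,

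$$
\Phi(s)^2\ge c\,\chi(s),\qquad\text{where }\chi(s)=\min\{1,\log(1/s)/d\}.
$$

Cheeger's inequality for the killed chain (Lawler and Sokal, 1988) now gives

$$
\mathcal E(f)\ge\tfrac12\Phi(s)^2\pi(f^2)\ge c\,\chi(s)\pi(f^2)\qquad\text{if }f\ge0\text{ and }\pi(f>0)\le s\le\tfrac12. \tag{4.2}
$$

Let $H=\{x:\langle v,x\rangle>u_p(v)\}$, and let $f$ be the function from the proof of Lemma 3.4. Put $s_k=\min(2^kp,1/2)$, and let $N$ be the first index with $s_N=1/2$. Choose $0=a_0\le a_1\le\dots\le a_N$ such that $\pi(f<a_k)\le s_k\le\pi(f\le a_k)$.

Truncation does not increase $\mathcal E$. Applying (4.2) to $(a_k-f)_+$ and to $(f-a_N)_+$, we find

$$
(a_k-a_{k-1})^2\le\frac{C\mathcal E(f)}{s_k\chi(s_k)},\qquad \pi\big((f-a_N)_+\big)^2\le\frac{C\mathcal E(f)}{s_N\chi(s_N)} .
$$

For $k\le N$ we have $s_k\ge2^{k-1}p$ and $\chi(s_k)\ge\chi(p)/(k+1)$. Summing the square roots therefore gives

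$$
\pi(f)^2\le\frac{C\mathcal E(f)}{p\chi(p)} .
$$

By (3.8), $\beta\mathcal E(f)\le\pi(f)$, so $\pi(f)\le C/\{\beta p\chi(p)\}$. Letting $\beta\uparrow1$ yields $\mathrm E[T_p(v)]\le1+C/\{p\chi(p)\}$, as required. □

EXAMPLE 4.3. Consider any sampler that draws a direction from a fixed law, independently of the current state, and then makes a move along it that preserves $\pi$ for each direction. Hit-and-run, random scan single-site Gibbs sampling and slice sampling along random lines are of this form. The move need not be reversible, and it may use complete knowledge of the target. By Lemma 4.2 and Theorem 3.1, the bounds of Theorem 4.1(i) hold for all these samplers.

EXAMPLE 4.4. Suppose that a reversible sampler generates $N$ candidate increments, and then accepts one of them or stays put. Assume that, given the current state, each candidate has a uniformly distributed direction $Z_j$. The lengths, the dependence between candidates and the selection rule are arbitrary.

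For a unit vector $v$, the even moments of $\sqrt d\,\langle v,Z_j\rangle$ are at most the standard Gaussian ones. Hence $\mathrm E\exp(d\langle v,Z_j\rangle^2/4)\le\sqrt2$, and Jensen's inequality gives

$$
\mathrm E\Big[\max_j\langle v,Z_j\rangle^2\ \Big|\ X_0\Big]\le\frac{4\log(2N)}d .
$$

For every target density and each $p\le1/2$, the index $\theta_p(v)$ is therefore at most of order $\log(2N)\log(1/p)/d$ for most unit vectors $v$.

## 5 Targets with heavy tails

Roberts *et al.* (2006) proved that one-dimensional RWM has index zero on long-tailed targets. Their argument relies on the increments having a fixed law, so it does not apply to samplers whose steps grow with the distance from the origin. The next theorem limits what such samplers can gain. It concerns the classical index, in a fixed dimension.

THEOREM 5.1. *Assume that $\pi$ has a density, that $S(\kappa)$ holds, and that $\mathrm E|X_0|^\alpha=\infty$ for some $\alpha>0$. Let $0<\delta<1$. For all $g$ outside a set of Gaussian measure at most $\delta$, the extremal index $\theta$ of $\{|\langle g,X_n\rangle|\}$, if it exists, satisfies*

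$$
\theta\le C_\delta(1+\alpha)\kappa .
$$

For hit-and-run, and for the single-site Gibbs sampler with uniform scan, this reads $\theta\le C_\delta(1+\alpha)/d$. No regular variation is assumed.

The point is that $J/\bar p$ in (3.1) stays bounded along suitable thresholds. Put $m=\lceil1/\kappa\rceil$ and

$$
F_g(r)=\Pr[|\langle g,X_0\rangle|>r],\qquad \vartheta(g,r)=\frac{\Pr[\max_{1\le i\le m}|\langle g,X_i\rangle|>r]}{mF_g(r)} .
$$

LEMMA 5.2. *Under the assumptions of Theorem 3.1, let $A=-A$ be a Borel set with $\gamma(A)=\eta>0$. Suppose that $r,s>0$ and $Q\ge1$ satisfy*

$$
s\le F_g(r)\le2s\quad\text{and}\quad F_g(r/2)\le Qs\qquad\text{for all }g\in A .
$$

*Then*

$$
\int_A\vartheta(g,r)\,\gamma(\mathrm dg)\le C\eta\kappa\log(6Q\eta^{-3/2}).
$$

*Proof.* Take $u=r$ on $A$ and $u=\infty$ elsewhere. By symmetry, $\eta s/2\le\bar p\le\eta s$.

Fix $x$. The set $\{g\in A:\langle g,x\rangle>r\}$ has measure $\lambda(x)$, and the set $\{g\in A:\langle g,x\rangle\ge0\}$ has measure at least $\eta/2$. The midpoint of a point of the first and a point of the second belongs to

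$$
A_x=\{g:\langle g,x\rangle>r/2,\ F_g(r/2)\le2Qs\}.
$$

Since $\gamma$ is log-concave (Prékopa, 1971), $\gamma(A_x)\ge\{\lambda(x)\eta/2\}^{1/2}$. On the other hand, Fubini's theorem gives $\mathrm E\gamma(A_{X_0})\le2Qs$. Hence $\mathrm E\sqrt{\lambda(X_0)}\le6Q\eta^{-3/2}\bar p$.

Jensen's inequality, for the law of $X_0$ weighted by $\lambda/\bar p$, now gives

$$
J\le2\bar p\log\frac{\mathrm E\sqrt{\lambda(X_0)}}{\bar p}\le2\bar p\log(6Q\eta^{-3/2}).
$$

By (3.1) and the symmetry of $A$, the integral in the statement is at most $2(8\bar p+340m\kappa J)/(ms)$. As $1/m\le\kappa$, the claim follows. □

*Proof of Theorem 5.1.* Put $\nu=1+\alpha$ and $\zeta=\delta/5$. The continuous function $t^\nu\Pr[|X_0|>t]$ is unbounded, since otherwise $\mathrm E|X_0|^\alpha$ would be finite. So there are arbitrarily large $b$ at which it attains its maximum over $[0,b]$. Fix such a $b$, and let $s_0=\Pr[|X_0|>b]$. Then

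$$
\Pr[|X_0|>t]\le s_0\max\{1,(b/t)^\nu\},\qquad t>0. \tag{5.1}
$$

Let $N=\lceil\log_2(4\nu/\zeta)\rceil$ and $r_j=2^{-j}\zeta b$ for $0\le j\le N$.

If $|x|>b$, then $\gamma\{g:|\langle g,x\rangle|\le r_0\}\le\zeta$. By Markov's inequality, $F_g(r_0)\ge s_0/2$ outside a set of measure at most $2\zeta$.

A standard normal variable has $\nu$th absolute moment at most $\nu^{\nu/2}$. Hence (5.1) gives

$$
\int F_g(r_N)\,\gamma(\mathrm dg)\le2s_0(b\sqrt\nu/r_N)^\nu\le2s_0\,4^{N\nu}.
$$

Therefore $F_g(r_N)\le8^{N\nu}s_0/2$ outside a further set of measure at most $\zeta$.

For each $g$ satisfying both bounds, there is a least $j<N$ with $F_g(r_{j+1})\le8^\nu F_g(r_j)$. There is also a unique integer $i\in[0,3N\nu]$ with $2^{i-1}s_0\le F_g(r_j)<2^is_0$. The pairs $(i,j)$ divide these directions into at most $4N^2\nu$ symmetric classes. Discard the classes of measure less than $\zeta/(4N^2\nu)$; their total measure is at most $\zeta$.

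Lemma 5.2 applies to each remaining class, with $r=r_j$, $s=2^{i-1}s_0$ and $Q=2\cdot8^\nu$. The logarithm in its conclusion is at most $C_\delta\nu$. Sum over the classes and use Markov's inequality once more. Outside a set of measure at most $5\zeta=\delta$, every $g$ then has a threshold $r\ge r_N$ with $F_g(r)>0$ and $\vartheta(g,r)\le C_\delta\nu\kappa$.

Now let $b\to\infty$ along a sequence. The directions that have this property infinitely often form a set of measure at least $1-\delta$. For each of them,

$$
\liminf_{r\to\infty}\vartheta(g,r)\le C_\delta\nu\kappa. \tag{5.2}
$$

Suppose that the extremal index $\theta$ exists for such a $g$. Fix $t>0$ and put $n=\lfloor t/F_g(r)\rfloor$. Let $u_n$ be the levels in the definition of $\theta$. As $r\to\infty$, we have $n|F_g(r)-F_g(u_n)|\to0$, so

$$
\Pr\Big[\max_{1\le i\le n}|\langle g,X_i\rangle|>r\Big]\to1-\mathrm e^{-\theta t}.
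$$

Splitting time into blocks of length $m$ bounds the left side by $(n+m)F_g(r)\vartheta(g,r)$. By (5.2), $1-\mathrm e^{-\theta t}\le C_\delta\nu\kappa t$. Divide by $t$ and let $t\downarrow0$. □

## 6 Processes without balance

We give two results that need neither balance nor the Markov property. In the first, the directions are fresh at every step, but the step lengths may be chosen by any rule that keeps the marginal law equal to $\pi$. For $p\le1/d$, the bound has the same order as that of Theorem 4.1. The proof adapts the first-passage argument behind Lévy's maximal inequality.

THEOREM 6.1. *Let $X_{i+1}-X_i\in\mathbb RZ_{i+1}$, where the $Z_i$ are independent unit vectors with a common law that is invariant under permutations and sign changes of the coordinates. Assume that, for each $i$, the sequence $(Z_j)_{j>i}$ is independent of $(X_1,\dots,X_i)$, and that $X_i$ has density $\pi$. Then for $0<p\le1/2$ and $n\ge1$,*

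$$
\Pr[M_n(G)>u_p(G)]\le5p\Big\{1+\frac{8n\log(d/p)}d\Big\}.
$$

*Proof.* Put $t=\log(d/p)$ and $m=\lfloor d/(8t)\rfloor+1\le d$. It suffices to show that any block of $m$ consecutive times contains an exceedance with probability at most $5p$. We treat the block $1,\dots,m$; the argument for the others is the same.

Let $A_i$ be the set of $g$ for which the first exceedance in the block occurs at time $i$. These random sets are disjoint, and $A_i$ is determined by $X_1,\dots,X_i$.

Let $\Pi_i$ be the projection onto the span of $Z_{i+1},\dots,Z_m$. It is independent of $X_1,\dots,X_i$. By symmetry, $\mathrm E\Pi_i$ is a multiple of the identity. Its trace is at most $m-1$, so $\mathrm E\Pi_i\preceq I/(8t)$.

Condition on $X_1,\dots,X_i$, and suppose that $\gamma(A_i)\ge p/d$. By Lemma 2.1, the relative entropy of the law of $\Pi_ig$ under $\gamma(\cdot\mid A_i)$, with respect to its law under $\gamma$, has mean at most $1/8$. By Pinsker's inequality, the total variation distance $\rho_i$ between these laws has mean at most $1/4$.

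The vector $X_m-X_i$ lies in the range of $\Pi_i$. Whatever the step lengths,

$$
\gamma\big(\langle g,X_m-X_i\rangle\ge0\mid A_i\big)\ge\tfrac12-\rho_i .
$$

Every $g\in A_i$ with $\langle g,X_m-X_i\rangle\ge0$ also has an exceedance at time $m$. Therefore

$$
\mathrm E\gamma\{g\in A_i:\langle g,X_m\rangle>u_p(g)\}\ge\tfrac14\{\mathrm E\gamma(A_i)-p/d\}.
$$

The left sides sum to $p$. Hence $\sum_{i\le m}\mathrm E\gamma(A_i)\le4p+mp/d\le5p$. □

If directions persist in time, as they do in samplers with momentum, a larger gain is possible. It is at most a square root, in analogy with the limit on lifting found by Chen, Lovász and Pak (1999). The proof uses a device from the theory of monotone Boolean functions, in which a boundary measure is written as a first-order coefficient; see Talagrand (1996) and Kane (2014).

THEOREM 6.2. *Let $\{X_n\}$ be any stationary sequence with a marginal density. Suppose that there is a step direction $Z$ with $\mathrm E[ZZ^\top\mid X_0]\preceq\kappa I$ and $\mathrm E[ZZ^\top\mid X_1]\preceq\kappa I$. Then for $0<p<1$ and $n\ge1$,*

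$$
\Pr[M_n(G)>u_p(G)]\le p\,\big\{1+n\sqrt{2\kappa\log(1/p)}\big\}.
$$

*Proof.* Use the notation of section 3 with $u=u_p$, and let $A_x=\{g:L_x(g)>0\}$. If $x'=x+tz$ with $|z|=1$ and $t\ne0$, then (3.4) gives

$$
|\mathbf 1_{A_{x'}}-\mathbf 1_{A_x}|=\operatorname{sign}(ta)\,(\mathbf 1_{A_{x'}}-\mathbf 1_{A_x}),\qquad a=\langle g,z\rangle .
$$

The sign has mean zero under $\gamma$. Pinsker's inequality therefore bounds the modulus of its integral over $A_x$ by $\{2\lambda(x)K_{x,z}(\lambda(x))\}^{1/2}$, and similarly for $x'$.

Substitute $(X_0,X_1,Z)$ for $(x,x',z)$, and use (3.7) at both endpoints. By the Cauchy–Schwarz inequality,

$$
\mathrm E\gamma(A_{X_0}\triangle A_{X_1})\le2\sqrt{2p\kappa J}\le2p\sqrt{2\kappa\log(1/p)} .
$$

By stationarity, the probability of an upcrossing of $u_p(G)$ in a given step is half the left side. An exceedance by time $n$ requires either an exceedance at time $1$ or a later upcrossing. □

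EXAMPLE 6.3. Let $d\ge2$ and $t=d^{-1/2}$. Take a uniformly random orthonormal pair $(e_1,e_2)$ and an independent variable $\rho$ distributed as $|G|$. Put

$$
X_n=\rho\,\{e_1\cos(nt)+e_2\sin(nt)\}.
$$

This sequence is stationary with marginal law $N(0,I)$, and $(X_n,X_{n+1})$ is a Markov chain. The step direction $Z=-e_1\sin(t/2)+e_2\cos(t/2)$ satisfies

$$
\mathrm E[ZZ^\top\mid X_0]=\sin^2(t/2)\,e_1e_1^\top+\frac{\cos^2(t/2)}{d-1}(I-e_1e_1^\top)\preceq\frac I{d-1},
$$

and the same bound holds given $X_1$.

For a unit vector $v$, the pair $(\rho\langle v,e_1\rangle,\rho\langle v,e_2\rangle)$ is standard Gaussian in the plane. If $n=\lceil7\sqrt d\,\rceil$, then $M_n(v)$ is at least $\cos(t/2)$ times the length of this pair. Suppose that $\log2\le\log(1/p)\le d$, and write $u=u_p(v)$, so that $u^2\le2d$. Then

$$
\Pr[M_n(v)>u]\ge\exp\Big\{-\frac{u^2}{2\cos^2(t/2)}\Big\}\ge\mathrm e^{-1-u^2/2}\ge c\,p\sqrt{\log(1/p)} .
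$$

This matches Theorem 6.2 up to a constant. It exceeds the right side of (3.2), with $\kappa=1/(d-1)$, when $\log(1/p)$ and $d/\log(1/p)$ are both large. The balance condition therefore cannot be omitted from Theorem 3.1.
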